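\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cor}{cor}

\title{Lower Bounds for Reconstructing a Single Training Example}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a training example can be recovered from $p$ exactly known
parameters computed from $n$ Gaussian examples in $\R^d$ with noisy labels.
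For random features regression, recent work shows that the whole training set
is exposed once $p\gg nd$. This leaves open whether some examples are exposed
in smaller models, which still have room to store $p/d$ of them. We prove that,
for smooth activations, none is. Given the exact weights of the minimum-norm
interpolator or of ridge regression, no attack, whatever its running time, finds
a vector whose correlation with any training input exceeds
$\widetilde O(\sqrt{1/d+1/n+p/(nd)})$. Reconstruction is therefore
all-or-nothing at $p=\widetilde\Theta(nd)$. We also show that the exact gradient
of a two-layer network of width $m\ge d$ hides every input once the batch size
exceeds $m$ by a polylogarithmic factor, which is optimal up to such factors.
The proofs adapt a method for perturbing random points into a spherical design.
\end{abstract}

\section{Introduction}

This work asks how much of a training set can be read off from the numbers that
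a learning algorithm releases. Individual inputs have been recovered both from
trained weights~\cite{HVY22,LHL24} and from the gradients exchanged in federated
learning~\cite{ZLH19,WLL23}. In experiments, such attacks degrade when the model
is small or the data set is large. One would like to know whether this reflects
a weakness of the attacks or an absence of information.

We consider two-layer networks with a random first layer. The training set
consists of $n$ pairs $(x_i,y_i)$ with
\[
x_i\sim\cN(0,I_d),\qquad y_i=g(x_i)+\tau\xi_i,\qquad \xi_i\sim\cN(0,1).
\]
The first layer is a public matrix $V\in\R^{m\times d}$ with rows
$v_j\sim\cN(0,I_d/d)$. All the $x_i,\xi_i,v_j$ are independent. An activation
$\sigma$ acts coordinatewise. We treat two kinds of release.
\begin{itemize}
\item \emph{Trained weights.} Here $p=m$, and the attacker sees the vector
$\theta\in\R^p$ minimizing
$\sum_i(\ip{\theta}{\sigma(Vx_i)}-y_i)^2+\lambda p|\theta|^2$. For $\lambda=0$ we
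take the minimizer of least norm, which is the limit of gradient descent started
at zero.
\item \emph{A gradient.} For a public network $h(x)=\ip{\beta}{\sigma(Vx)}$, the
attacker sees the gradient of $\frac12\sum_i(h(x_i)-y_i)^2$ with respect to all
$p=m(d+1)$ parameters $(\beta,V)$.
\end{itemize}
In both cases the release is known to infinite precision, and no noise is added
to it.

It helps to see first what parameter counting gives. Fitting the labels takes
about $n$ parameters, whereas the inputs have $nd$ degrees of freedom. So one
does not expect to recover \emph{all} inputs when $p\ll nd$. But a single
recovered input is already a privacy breach, and $p$ numbers can hold $p/d$ inputs
verbatim. This does happen: maliciously chosen weights can make a gradient copy
individual examples out of a very large batch~\cite{FGC22}. Hence no argument
based only on the size of the release can protect every example.

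On the side of attacks, the scale $p\approx nd$ was proposed heuristically
in~\cite{HVY22}. Iurada, Bombari, Tommasi and Mondelli~\cite{IBTM25} formulated
it as a \emph{law of data reconstruction}. They proved, for $n=O(d)$ and
$p\gg nd\log^2d$, that the span of the training features identifies training
inputs, and they observed a transition near $p=nd$ in experiments. See
\cite{TMMC26} for further finite-width guarantees. These theorems do not cover
the range $n\ll p\ll nd$.

Known impossibility results are of a different kind. Those
of~\cite{BCH22,GKCM22,CBM26} concern randomized training, such as differentially
private training. The work~\cite{EZE23} bounds the mutual information between an
aggregate and one user's update, under distributional assumptions on the updates.
The work~\cite{RSLS25} constructs other data sets that satisfy the same optimality
conditions as the true one. This shows non-uniqueness, but it does not constrain
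an attacker who uses the data distribution. The following question has remained
open.
\begin{center}
\emph{When $n\ll p\ll nd$, can even one training input be reconstructed\\
from the exact parameters, even approximately?}
\end{center}
\emph{We show that the answer is no for both kinds of release, up to
polylogarithmic factors in the range of $p$.}

\subsection{Our Results}

\paragraph{Assumptions and Attack Model}
Fix constants $C_0\ge1$ and $\tau>0$. The activation $\sigma$ is smooth and not
affine, and each of its derivatives of order at least one is bounded. Examples are
$\tanh$, the sigmoid, softplus, GELU and $\cos$. The target $g$ is smooth, with
$|\Ex g(x_1)|\le C_0$ and $\|\nabla^kg\|_F\le C_0$ everywhere for $k=1,2,3$. It may
depend on $V$. We assume $n,m\le d^{C_0}$ and write $L=\log d$. Constants $C,c>0$
depend only on $\sigma,\tau,C_0$, and $d$ is sufficiently large in terms of these.

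\begin{definition}[Attack]
An \emph{attack} is a measurable, possibly randomized, map from the release to a
list of at most $d^{C_0}$ unit vectors in $\R^d$. It may depend on $V,g$ and all
other parameters of the problem. Its \emph{correlation} is
\[
\cor=\max_{u\text{ in the list}}\ \max_{i\le n}\ |\ip{u}{x_i}|/|x_i|.
\]
\end{definition}

The attacker may thus choose its victim after seeing the release, and it need not
know which of its guesses is good.

\begin{theorem}[Main Result: Trained Weights]\label{thm:main}
There is a constant $C$ with the following property. Let $\lambda\in[0,1]$, and
suppose that $p\ge nL^C$ or $\lambda\ge1/C_0$. For every attack on the trained
weights, with probability at least $1-1/d$,
\[
\cor\le L^C\sqrt{\frac1d+\frac1n+\frac p{nd}}\;.
\]
\end{theorem}

\begin{theorem}[Gradients]\label{thm:grad}
Let $\beta$ be any output layer, possibly depending on $V$, for which
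$\Ex_x h(x)^2\le L^{C_0}$. For every attack on the gradient, with probability at
least $1-1/d$,
\[
\cor\le L^C\sqrt{\frac1d+\frac{m+d}n}\;.
\]
\end{theorem}

For example, let $n\ge d$ and $p=nd^{0.9}$. The model is heavily overparameterized
and, for $\lambda=0$, fits every noisy label. Yet every guess is nearly orthogonal
to every training input. For gradients with $m\ge d$, the ratio $m/n$ is again of
order $p/(nd)$. Both thresholds are in the right place.

\begin{proposition}[Tightness]\label{prop:tight}
\leavevmode
\begin{enumerate}
\item[(a)] If $\sigma$ is real analytic and $p\ge2n(d+1)+1$, then almost surely $V$
and the trained weights determine the set of lines $\{\R x_1,\dots,\R x_n\}$.
\item[(b)] If $\sigma$ is even, $\beta_j=1/m$, $g=h$ and $m\ge(n+d)L^C$, then some
attack on the gradient has $\cor\ge c$ with probability $1-o(1)$.
\end{enumerate}
\end{proposition}

Part (a) is a short consequence of a known identifiability
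theorem~\cite{Son02,AGA23}. Together with Theorem~\ref{thm:main}, it shows that
for analytic $\sigma$ and $n\ge L^C$, the information in the weights passes from
no input to the directions of all inputs as $p$ crosses a polylogarithmic window
around $nd$. Part (b) shows that the batch size in Theorem~\ref{thm:grad} cannot
be lowered in general.

\begin{remark}
The protection comes from the attacker's uncertainty about the other examples, as
in noiseless privacy~\cite{BBG11}. Some such uncertainty is needed, since an
attacker who knows all examples but one can solve for the last in generalized
linear models~\cite{BCH22}. Our proofs also use the label noise, but
Proposition~\ref{prop:tight} shows that this noise does not by itself hide the
inputs.
\end{remark}

Both theorems follow from a general statement about sums $\sum_ia_i\varphi(x_i)$
whose weights $a_i$ depend on the data (Theorem~\ref{thm:weighted}).

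\subsection{Technical Overview}

We start from the construction of spherical designs by Diakonikolas, Kane and
Sun~\cite{DKS23}, which builds on~\cite{BRV13}. To make the averages of all test
polynomials take prescribed values exactly, they draw random points and push every
point along the gradient of one common test polynomial. The push is effective
because each test polynomial has large gradient energy and moderate higher
derivatives, and a random sample inherits these bounds.

We use this motion to conceal a change in one point. Suppose the release is
$\sum_i\varphi(x_i)$ for a feature map $\varphi:\R^d\to\R^p$. When $x_1$ moves, we
push all points along the gradient of a common function $\ip{\eta}{\varphi}$,
chosen so that the release does not change at all. Three further steps are needed.

First, another data set with the same release is useful only if it is about as
likely as the true one. We therefore perform the motion infinitesimally, so that
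the topological choice of $\eta$ in~\cite{DKS23} becomes a linear system. We then
show that the resulting vector field has small Gaussian divergence. Integration by
parts turns this into a bound on high moments of $\ip u{x_1}$, for any function
$u$ of the release. The high moments allow a union bound over all $n$ examples,
which a bound on average leakage would not. Integrating by parts along such a
field is the basic device of Malliavin calculus~\cite{Nua06}.

Second, the number of points in~\cite{DKS23} is at least the fifth power of the
number of constraints, and we can afford only about $p/d$ points for $p$
constraints. Each point can move in $d$ directions, and matrix concentration lets
us use all of them. The same count governs the least eigenvalue of the neural
tangent kernel~\cite{MZ22}, with the roles of points and neurons exchanged.

Third, trained weights have the form $\frac1p\sum_ia_i\varphi(x_i)$, where every
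$a_i$ depends on the entire training set through an inverse kernel matrix. We
slide each label along the graph of the trained predictor while its input moves.
This freezes all the $a_i$ at once. A leave-one-out analysis shows that the extra
motion is cheap.

\section{Preliminaries}

\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and
$\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. We set
$\|F\|_{L^q}=(\Ex\|F\|_F^q)^{1/q}$. The derivative of a map $F$ is $DF$, and a dot
denotes a directional derivative. The constants $C,c$ may change from line to
line. In general statements they also depend on the constants in the hypotheses.
All dimensions and all numbers of summands are at most $d^C$.

Let $X=(x_1,\dots,x_n)$, and let $Z=(X,\xi)$, a standard Gaussian vector in $\R^N$
with $N=n(d+1)$. For a feature map $\varphi:\R^d\to\R^p$ and $\eta\in\R^p$, let
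$f_\eta=\ip\eta\varphi$ and $\Gamma=\Ex[D\varphi(x)D\varphi(x)^\top]$, where
$x\sim\cN(0,I_d)$. Thus $\eta^\top\Gamma\eta=\|\nabla f_\eta\|_{L^2}^2$.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with
probability at most $\exp(-cL^3)$. This survives union bounds over $d^C$ events.
We write $A\prec B$ if $A\le L^CB$ w.o.p., using the semidefinite order for
matrices. When such a bound is stated for all $\eta$, one event serves all $\eta$.
A function of $z$ is \emph{tame} if it is $C^2$ and the partial derivatives of
order $0,1,2$ of its entries are at most $(d+|z|)^C$ in absolute value.

\paragraph{Probabilistic Facts}
By Gaussian hypercontractivity, a vector-valued polynomial $F$ of degree $k$ in
Gaussian variables has $\|F\|_{L^q}\le q^{k/2}\|F\|_{L^2}$ for $q\ge2$. We also use
the following.

\begin{fact}[Maurey--Pisier inequality~\cite{Pis86}]\label{fact:MP}
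Let $F$ be a $C^1$ map into a finite-dimensional normed space, with $DF$ of
polynomial growth. For independent standard Gaussian vectors $G,G'$ and $q\ge2$,
\[
\Ex\|F(G)-\Ex F\|^q\le(\pi/2)^q\,\Ex\|DF(G)G'\|^q .
\]
In particular, $\|F\|_{L^q}\le\|F\|_{L^2}+C\sqrt q\,\|DF\|_{L^q}$ for Euclidean
norms.
\end{fact}

\begin{fact}[Matrix concentration~\cite{Tro12}]\label{fact:mat}
\leavevmode
\begin{enumerate}
\item[(a)] Let $A_1,\dots,A_k$ be i.i.d.\ positive semidefinite matrices with
$\|A_1\|\prec B$, where $B\ge1$, and $\Ex\|A_1\|^2\le d^C$. Then w.o.p.
\[
\tfrac k2\,\Ex A_1-L^CB\,I\preceq\sum\nolimits_iA_i\preceq2k\,\Ex A_1+L^CB\,I .
\]
\item[(b)] Let the $B_i$ be fixed symmetric matrices, and let $\gamma$ be a centered
Gaussian vector with covariance at most $I$. For $q\ge2$,
$(\Ex\|\sum_i\gamma_iB_i\|^q)^{1/q}\le C\sqrt{q+L}\,\|\sum_iB_i^2\|^{1/2}$.
\end{enumerate}
\end{fact}

To get (a) in this form, replace $A_i$ by zero when its norm exceeds the bound
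$L^{C'}B$ that holds w.o.p. This changes the mean by $o(1/k)$. Conjugate by
$(k\Ex A_1+L^{C'+4}B\,I)^{-1/2}$, so that each summand and the total variance have
norm at most $L^{-4}$. Then apply the matrix Bernstein inequality with deviation
$1/4$. Part (b) is the bound for matrix Gaussian series. It extends from covariance
$I$ to smaller covariances by Jensen's inequality.

\section{Warmup: Sums with Equal Weights}\label{sec:warm}

\paragraph{Lower Bound Machinery}
Let $S=S(Z)$ be a measurable vector-valued statistic. A tame field
$W:\R^N\to\R^{N\times d}$ \emph{preserves} $S$ if $S$ is $C^1$ on an open set
containing the support of $W$, and $DS\cdot W=0$ there. The \emph{Gaussian
divergence} of $W$ is $\delta(W)=W^\top Z-\dv W\in\R^d$, where $\dv$ acts on each
column. Let $E_i$ be the matrix that embeds $\R^d$ as the block of $x_i$, in
$\R^N$ or in $\R^{nd}$ according to context. Note that $\delta(E_i)=x_i$.

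\begin{proposition}\label{prop:machine}
Let $B\ge1$. Suppose that for every $i$ there is a tame field $W$ preserving $S$
such that $\|E_i^\top W\|\le1$ everywhere and $\|W-E_i\|_F^2+\|DW\|_F^2\prec B$.
Then every attack on $S$ has $\cor\le L^C\sqrt{B/d}$ with probability at least
$1-d^{-2}$.
\end{proposition}

We need a weak form of Meyer's inequality with explicit dependence on $q$. It is
proved in Appendix~\ref{app:div} by a rotation argument in the style
of~\cite{Pis88}.

\begin{lemma}\label{lem:div}
For every tame field $w$, every $q\ge2$ and every $0<\epsilon<1/2$,
\[
\|\delta(w)\|_{L^q}\le C\sqrt q\,\|w\|_{L^q}+Cq\log(1/\epsilon)\|Dw\|_{L^q}
+C\epsilon\sqrt q\,\|D\delta(w)\|_{L^q}.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:machine}]
We may condition on the attack's own randomness. Fix $i$, let $w=W-E_i$, and let
$q$ be the least even integer above $(2C_0+3)L$.

Let $u=u(S)$ be a smooth function of $S$ with values in the unit ball, and let
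$T=\ip u{x_i}$. The vector field $Y=T^{q-1}Wu$ is $C^1$ on $\R^N$. The derivative of
$u(S)$ along each column of $W$ is zero, so
\[
\dv Y=T^{q-1}\ip u{\dv W}+(q-1)T^{q-2}\,u^\top E_i^\top Wu .
\]
Both $Y$ and $\dv Y$ have polynomial growth, so $\Ex\ip ZY=\Ex\dv Y$. Since
$\delta(W)=x_i+\delta(w)$, this reads
\[
\Ex T^q+\Ex\big[T^{q-1}\ip u{\delta(w)}\big]
=(q-1)\,\Ex\big[T^{q-2}u^\top E_i^\top Wu\big].
\]
H\"older's inequality gives
$\|T\|_{L^q}^2\le q+\|T\|_{L^q}\|\delta(w)\|_{L^q}$, and hence
\begin{equation}\label{eq:moment}
\|T\|_{L^q}\le\sqrt q+\|\delta(w)\|_{L^q}.
\end{equation}
Under the law of $S$, every measurable map into the unit ball is an almost sure
limit of smooth ones. By Fatou's lemma, \eqref{eq:moment} holds for measurable $u$.

Next, $\|w\|_{L^q}+\|Dw\|_{L^q}\le L^C\sqrt B$. Indeed, by tameness and
Cauchy--Schwarz, the event on which the assumed bound fails contributes at most
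$d^C\exp(-cL^3/(2q))=o(1)$. Tameness also gives $\|D\delta(w)\|_{L^q}\le d^C$.
Lemma~\ref{lem:div}, with $\epsilon$ a small enough fixed power of $d$, now yields
$\|T\|_{L^q}\le L^C\sqrt B$. By Markov's inequality, $|T|>eL^C\sqrt B$ has
probability at most $e^{-q}$. Take a union bound over the at most $d^{2C_0}$ pairs
of a guess and an example, and use that w.o.p.\ all $|x_i|\ge\sqrt d/2$.
\end{proof}

\subsection{Matching the Sums by Moving Along a Gradient}

\begin{definition}[Regular Features]\label{def:reg}
Let $R\ge1$. A feature map $\varphi=(\varphi_1,\dots,\varphi_p)$ with $D\varphi$
tame is \emph{$R$-regular} if the following hold for $x\sim\cN(0,I_d)$.
\begin{enumerate}
\item[(F1)] $\Gamma\succeq cI$, and
$\|\nabla^2f_\eta\|_{L^2}\le C\|\nabla f_\eta\|_{L^2}$ for all $\eta$.
\item[(F2)] $\sup_{|\eta|=1}\big(|\nabla f_\eta(x)|^2+\|\nabla^2f_\eta(x)\|_F^2\big)\prec R$
\ and \ $\sup_{|r|=1}\sum_l|\nabla^2\varphi_l(x)r|^2\prec R$.
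\end{enumerate}
\end{definition}

Suppose $n\ge R$. Applying Fact~\ref{fact:mat}(a) to the quadratic forms in $\eta$
on the left below gives
\begin{equation}\label{eq:energy}
\sum\nolimits_i\big(|\nabla f_\eta(x_i)|^2+\|\nabla^2f_\eta(x_i)\|_F^2\big)
\prec n\,\eta^\top\Gamma\eta\qquad\text{for all }\eta .
\end{equation}

For later use we allow weights $a\in\R^n$. Let $J:\R^{nd}\to\R^p$ be the derivative
of $\sum_ia_i\varphi(x_i)$ in $X$, with $a$ held fixed:
\[
Jr=\sum\nolimits_ia_iD\varphi(x_i)r_i,\qquad
J^\top\eta=\big(a_i\nabla f_\eta(x_i)\big)_{i\le n}.
\]
Let $M=JJ^\top$. When $M$ is invertible, $\Pi=J^\top M^{-1}J$ is an orthogonal
projection. We set $U=\Pi E_1$, so that $J(E_1-U)=0$. Each column of $U$ has the
form $J^\top\eta$. It pushes all points along the gradient of one function, and it
has exactly the same effect on the sum as a unit motion of $x_1$. We work with
$x_1$ throughout; the argument for any other example is identical.

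\begin{lemma}\label{lem:push}
Let $\varphi$ be $R$-regular and let $n\ge R$. Let $a$ be a random vector with
$\|a\|_\infty\prec1$ and $n\Gamma\prec M$. Regard $U$ as a function of the free
variables $(X,a)$. Then
\[
\|U\|_F^2+\|D_{(X,a)}U\|_F^2\prec dR/n .
\]
\end{lemma}

\begin{proof}
Let $e$ be a column of $E_1$. Put $\eta=M^{-1}Je$ and $r=(I-\Pi)e$, so that
$|r|\le1$. By (F1), $\|M^{-1}\|\prec1/n$. By (F2), $|Je|^2\prec R$. Therefore
\[
|\Pi e|^2=\eta^\top M\eta\le\|M^{-1}\|\,|Je|^2\prec R/n .
\]
Differentiating $\Pi$ in a direction $(\dot X,\dot a)$ gives
\begin{equation}\label{eq:dPi}
\dot\Pi e=(I-\Pi)\dot J^\top\eta+J^\top M^{-1}\dot Jr .
\end{equation}
The $i$th block of $\dot J^\top\eta$ is
$\dot a_i\nabla f_\eta(x_i)+a_i\nabla^2f_\eta(x_i)\dot x_i$. As a linear map of
$(\dot X,\dot a)$, the first term of \eqref{eq:dPi} thus has squared Frobenius norm
at most
\[
\sum\nolimits_i\big(|\nabla f_\eta(x_i)|^2+a_i^2\|\nabla^2f_\eta(x_i)\|_F^2\big)
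\prec n\,\eta^\top\Gamma\eta\prec\eta^\top M\eta\prec R/n .
\]
Here we used that \eqref{eq:energy} holds for all $\eta$ at once. The map
$(\dot X,\dot a)\mapsto\dot Jr$ has squared Frobenius norm
\[
\sum\nolimits_i\Big(|D\varphi(x_i)r_i|^2
+a_i^2\sum\nolimits_l|\nabla^2\varphi_l(x_i)r_i|^2\Big)
\prec R\sum\nolimits_i|r_i|^2\le R .
\]
Since $\|J^\top M^{-1}\|^2=\|M^{-1}\|\prec1/n$, the second term of \eqref{eq:dPi}
also contributes $\prec R/n$. Summing over the $d$ columns proves the lemma.
\end{proof}

\subsection{Proof of the Lower Bound for Equal Weights}

\begin{theorem}\label{thm:equal}
If $\varphi$ is $R$-regular, then every attack on $\sum_i\varphi(x_i)$ has
$\cor\le L^C\sqrt{1/d+R/n}$ with probability at least $1-d^{-2}$.
\end{theorem}

\begin{proof}
Since $\cor\le1$, we may assume that $n/R$ exceeds any fixed power of $L$. Take all
$a_i=1$. By Fact~\ref{fact:mat}(a), w.o.p.\
$M\succeq n\Gamma/2-L^CR\,I\succeq n\Gamma/4$.

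Fix a smooth $\chi_0:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on
$[2,\infty)$. Let $\Lambda$ be a fixed power of $d$ such that
$\tr M^{-1}<\Lambda$ w.o.p. Define
\[
W=\chi_0(\tr M^{-1}/\Lambda)\,(E_1-U),
\]
with zero rows for $\xi$, and set $W=0$ where $M$ is singular. The support of $W$
lies in the closed set $\{M\succeq I/(2\Lambda)\}$, so $W$ is tame. It preserves the
sum because $J(E_1-U)=0$. Also $\|E_1^\top W\|\le\|I-\Pi\|\le1$. W.o.p.\ the cutoff
equals $1$ in a neighborhood of $Z$. So by Lemma~\ref{lem:push},
Proposition~\ref{prop:machine} applies with $B=1+dR/n$.
\end{proof}

\section{Lower Bounds for Networks via Data-Dependent Weights}\label{sec:main}

\subsection{Freezing the Weights}

In both applications the weights are affine in the label noise.

\begin{definition}[Stable Weights]\label{def:stable}
Let $K(X)\in\R^{n\times n}$ be positive semidefinite and let $\mu(X)\in\R^n$, both
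tame. Where $K$ is invertible, set $a=K^{-1}(\mu+\tau\xi)$. These weights are
\emph{stable} for $\varphi$ if the following hold.
\begin{enumerate}
\item[(W1)] W.o.p.\ $K\succeq cI$. Also $\max_iK_{ii}\prec1$ and
$\|K^{-1}\mu\|_\infty\prec1$.
\item[(W2)] The derivative of $a$ in $Z$ satisfies $\|Da\|\prec1$.
\item[(W3)] There are functions $b_1(Z),\dots,b_n(Z)\in\R^d$ with
$|b_i|+\|Db_i\|_F\prec1$, such that $\dot a=0$ whenever $J\dot X=0$ and
$\dot\xi_i=\ip{b_i}{\dot x_i}$ for all $i$. They are $C^2$ where $K$ is invertible,
and tame on $\{K\succeq d^{-s}I\}$ for each constant $s$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:weighted}
Let $\varphi$ be $R$-regular and let $a$ be stable for $\varphi$. Let
$S=\sum_ia_i\varphi(x_i)$, defined in any measurable way where $K$ is singular.
Every attack on $S$ has $\cor\le L^C\sqrt{1/d+R/n}$ with probability at least
$1-d^{-2}$.
\end{theorem}

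\begin{proof}
As before, assume that $n/R$ exceeds a large fixed power of $L$.

\emph{The matrix $M$.} Let
$A_i=\Gamma^{-1/2}D\varphi(x_i)D\varphi(x_i)^\top\Gamma^{-1/2}$. Then $\Ex A_i=I$ and
$\|A_i\|\prec R$, so w.o.p.\ $\frac n4I\preceq\sum_iA_i\preceq3nI$. Fix $X$ for
which these bounds and (W1) hold. Then $\|\sum_iA_i^2\|\le L^CnR$.

Given $X$, the vector $a$ is Gaussian with mean $K^{-1}\mu$ and covariance
$\tau^2K^{-2}\preceq CI$. With $q=L^3$, the $L^q$ norm of $\|a\|_\infty$ is therefore
at most $L^C$. In particular $\|a\|_\infty\prec1$. Moreover,
\[
\Ex_\xi a_i^2\ge\tau^2(K^{-2})_{ii}\ge\tau^2/K_{ii}^2\ge L^{-C}.
\]
So $\widetilde M=\Gamma^{-1/2}M\Gamma^{-1/2}=\sum_ia_i^2A_i$ satisfies
$\Ex_\xi\widetilde M\succeq nL^{-C}I$. Let $a'=\tau K^{-1}\xi'$, where $\xi'$ is an
independent copy of $\xi$. Apply Fact~\ref{fact:MP}, and then
Fact~\ref{fact:mat}(b) conditionally on $\xi$:
\[
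\big(\Ex_\xi\|\widetilde M-\Ex_\xi\widetilde M\|^q\big)^{1/q}
\le\pi\Big(\Ex_{\xi,\xi'}\Big\|\sum\nolimits_ia_i'a_iA_i\Big\|^q\Big)^{1/q}
\le L^C\sqrt{nR}.
\]
By our assumption on $n/R$, this is much smaller than the lower bound on the mean.
Markov's inequality gives $n\Gamma\prec M$. Lemma~\ref{lem:push}, the chain rule
and (W2) now yield
\begin{equation}\label{eq:U}
\|U\|_F^2+\|DU\|_F^2\prec dR/n,
\end{equation}
where $DU$ is the full derivative in $Z$.

\emph{The field.} Let $U_i$ and $Y_i$ be the $d\times d$ blocks of $U$ and of
$Y=E_1-U$. Let $\omega\in\R^{n\times d}$ have rows $b_i^\top Y_i$. For a large fixed
power $\Lambda$ of $d$, put
\[
W=\chi_0\Big(\frac{\tr K^{-1}+\tr M^{-1}}\Lambda\Big)
\begin{pmatrix}Y\\ \omega\end{pmatrix},
\]
and set $W=0$ where $K$ or $M$ is singular. On the support of $W$, both $K$ and $M$
are at least $I/(2\Lambda)$, so $W$ is tame. Also $\|E_1^\top W\|\le1$. Along any
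column of $W$ we have $J\dot X=0$, and then $\dot a=0$ by (W3). Hence
$\dot S=J\dot X+\sum_i\dot a_i\varphi(x_i)=0$, and $W$ preserves $S$.

Finally, $\sum_i\|Y_i\|^2\le2+2\sum_i\|U_i\|^2\le2+2\|U\|_F^2$. By (W3) and
\eqref{eq:U},
\[
\|\omega\|_F^2+\|D\omega\|_F^2
\le\sum\nolimits_i\Big(\big(|b_i|^2+2\|Db_i\|_F^2\big)\|Y_i\|^2
+2|b_i|^2\|DU_i\|_F^2\Big)\prec1+dR/n .
\]
W.o.p.\ the cutoff equals $1$ near $Z$. So Proposition~\ref{prop:machine} applies
with $B=1+dR/n$.
\end{proof}

\subsection{Regularity of Network Features}

Call a family of at most $d^{C_0}$ vectors in $\R^d$ \emph{incoherent} if their
norms lie in $[1/2,2]$ and their pairwise cosines are at most $d^{-1/3}$ in absolute
value. By standard Gaussian estimates, w.o.p.\ the $v_j$ are incoherent, the
$x_i/\sqrt d$ are incoherent, and $\|V\|^2\le C(1+m/d)$. Unless stated otherwise, we
condition on such a $V$ from now on. Let $k_0=\lceil3C_0\rceil+5$.

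The next lemma says that sums of incoherent neurons obey the same norm comparisons
as polynomials of bounded degree. It rests on the familiar near-orthogonality of
their high-degree parts (compare~\cite{MMM22}), and is proved in
Appendix~\ref{app:neuron}.

\begin{lemma}\label{lem:neuron}
Let the $v_j$ be incoherent. For $\eta=(\alpha_j,u_j)_{j\le m}$ with
$\alpha_j\in\R$ and $u_j\in\R^d$, let
\[
f(x)=\sum\nolimits_j\big(\alpha_j\sigma(\ip{v_j}x)+\sigma'(\ip{v_j}x)\ip{u_j}x\big).
\]
\begin{enumerate}
\item[(a)] We have $c|\eta|\le\|f-\Ex f\|_{L^2}\le\|\nabla f\|_{L^2}$, and
$\|\nabla^kf\|_{L^2}\le C\|f-\Ex f\|_{L^2}$ for $1\le k\le k_0$.
\item[(b)] If all $u_j=0$, then $\|\nabla^kf(x)\|_F\prec\|f\|_{L^2}$ for $k=0,1,2$ and
$x\sim\cN(0,I_d)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:regular}
The map $x\mapsto\sigma(Vx)$ is $(1+m/d)$-regular. The map
$x\mapsto(\sigma(Vx),\sigma'(Vx)x^\top)$ is $(m+d)$-regular.
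\end{lemma}

\begin{proof}
Tameness is clear, and (F1) follows from Lemma~\ref{lem:neuron}(a). For (F2), let
$|\eta|=1$ and let $\Theta$ have rows $u_j$. Define $\gamma^{(k)}\in\R^m$ by
$\gamma^{(k)}_j=\alpha_j\sigma^{(k)}(\ip{v_j}x)+\sigma^{(k+1)}(\ip{v_j}x)\ip{u_j}x$,
and let $\Delta=\diag(\sigma''(Vx))$. Then
\[
\nabla f=V^\top\gamma^{(1)}+\Theta^\top\sigma'(Vx),\qquad
\nabla^2f=V^\top\diag(\gamma^{(2)})V+V^\top\Delta\Theta+\Theta^\top\Delta V .
\]
Note that $\|V^\top\diag(\gamma)V\|_F\le2\|V\|\,|\gamma|$ for every $\gamma$.

For the first map, $\Theta=0$ and $|\gamma^{(k)}|\le C$, so the first supremum in
(F2) is at most $C\|V\|^2$. For a unit vector $r$, the sum in the second supremum is
at most $C\sum_j\ip{v_j}r^2\le C\|V\|^2$.

For the second map, $|\gamma^{(k)}|\le C(1+|x|)$, so the first supremum is at most
$C(\|V\|^2(1+|x|^2)+m)\prec m+d$. The additional features
$\varphi_{jk}=\sigma'(\ip{v_j}x)\ip{e_k}x$ satisfy
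\[
\nabla^2\varphi_{jk}\,r=\sigma'''(\ip{v_j}x)\ip{e_k}x\ip{v_j}rv_j
+\sigma''(\ip{v_j}x)\big(\ip{v_j}re_k+\ip{e_k}rv_j\big).
\]
Their squared norms sum to at most $C(\|V\|^2(|x|^2+d)+m)\prec m+d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:grad}}

Let $a_i=y_i-h(x_i)$. The gradient in $\beta_j$ is $-\sum_ia_i\sigma(\ip{v_j}{x_i})$,
and the gradient in $v_j$ is $-\beta_j\sum_ia_i\sigma'(\ip{v_j}{x_i})x_i$. So the
release is a function of $\sum_ia_i\varphi(x_i)$, where $\varphi$ is the second map
of Lemma~\ref{lem:regular}.

Take $K=I$, $\mu_i=(g-h)(x_i)$ and $b_i=\tau^{-1}\nabla(h-g)(x_i)$. These are tame,
since $|\beta|\le L^C$ by Lemma~\ref{lem:neuron}(a). By Lemma~\ref{lem:neuron}(b),
the value, gradient and Hessian of $h$ at $x_i$ have norm $\prec1$. The same holds
for $g$, by assumption and Gaussian concentration. Since
$\dot a_i=\tau(\dot\xi_i-\ip{b_i}{\dot x_i})$, conditions (W1)--(W3) follow.
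Theorem~\ref{thm:weighted} with $R=m+d$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\varphi(x)=\sigma(Vx)$ and $R=1+p/d$. We may assume $n\ge R$, as otherwise the
claim is trivial. Let $\Phi\in\R^{n\times p}$ have rows $\varphi(x_i)$, and put
\[
K=\Phi\Phi^\top/p+\lambda I,\qquad\mu=(g(x_i))_{i\le n},\qquad a=K^{-1}y .
\]
Where $K$ is invertible, $\theta=\frac1p\sum_ia_i\varphi(x_i)$. By
Theorem~\ref{thm:weighted}, it suffices to show that $a$ is stable.

\paragraph{Step 1: The kernel matrix.}
We have $|\varphi(x_i)|^2\prec p$, so $K_{ii}\prec1$. If $\lambda\ge1/C_0$, then
$K\succeq cI$. Otherwise $p\ge nL^C$. In this case, fix for the moment $X$ such that
the $x_i/\sqrt d$ are incoherent, and let $V$ be random. The columns of $\Phi$ are
i.i.d., with squared norm $\prec n$. Their second moment matrix is at least $cI$, by
Lemma~\ref{lem:neuron}(a) for the vectors $x_i/\sqrt d$ and the Gaussian variable
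$\sqrt d\,v_j$. Fact~\ref{fact:mat}(a) gives $K\succeq cI$ w.o.p.\ over $(V,X)$. By
Markov's inequality, w.o.p.\ $V$ is such that $K\succeq cI$ holds w.o.p.\ over $X$.
We condition on such a $V$.

\paragraph{Step 2: Two operator bounds.}
Fact~\ref{fact:mat}(a), applied to $\varphi(x_i)\varphi(x_i)^\top$, gives
\begin{equation}\label{eq:cov}
n\|f_\eta\|_{L^2}^2\prec|\Phi\eta|^2+p|\eta|^2\qquad\text{for all }\eta .
\end{equation}
Let $H=\Phi^\top K^{-1}/p$ and $Q=I-H\Phi$, so that $\theta=Hy$. When $K\succeq cI$,
we have
\[
\|\Phi H\|\le1,\qquad\|H\|^2\le C/p,\qquad0\preceq Q\preceq I,\qquad
\Phi Q=\lambda pH^\top .
\]
Substituting in \eqref{eq:cov}, we get, for all $z\in\R^n$ and $\eta\in\R^p$,
\begin{equation}\label{eq:HQ}
n\|f_{Hz}\|_{L^2}^2\prec|z|^2,\qquad n\|f_{Q\eta}\|_{L^2}^2\prec p|\eta|^2 .
\end{equation}

\paragraph{Step 3: Leaving one example out.}
Let $\theta^{(i)}$ and $Q^{(i)}$ be defined without example $i$. Block inversion of
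$K$ gives
\begin{equation}\label{eq:loo}
a_i=(K^{-1})_{ii}\big(y_i-f_{\theta^{(i)}}(x_i)\big),\qquad
\theta=\theta^{(i)}+\frac{a_i}p\,Q^{(i)}\varphi(x_i).
\end{equation}
We have $\|y\|_\infty\prec1$. So \eqref{eq:HQ}, applied to the other $n-1$ examples,
gives $\|f_{\theta^{(i)}}\|_{L^2}\prec1$. Since $x_i$ is independent of
$\theta^{(i)}$, Lemma~\ref{lem:neuron}(b) shows that the value, gradient and Hessian
of $f_{\theta^{(i)}}$ at $x_i$ have norm $\prec1$. Hence $\|a\|_\infty\prec1$. The
same argument with labels $\mu$ in place of $y$ gives $\|K^{-1}\mu\|_\infty\prec1$.
This proves (W1).

By \eqref{eq:loo}, $|\theta-\theta^{(i)}|^2\prec1/p$. Using (F2) and $R/p\le2$, we
obtain
\begin{equation}\label{eq:ftheta}
|\nabla f_\theta(x_i)|+\|\nabla^2f_\theta(x_i)\|_F\prec1 .
\end{equation}
Define $b_i=\tau^{-1}(\nabla f_\theta(x_i)-\nabla g(x_i))$. Then $|b_i|\prec1$, and
$b_i$ is tame on each set $\{K\succeq d^{-s}I\}$.

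\paragraph{Step 4: Derivatives of the solution.}
Fix a direction $(\dot X,\dot\xi)$ and let
$\zeta_i=\tau(\dot\xi_i-\ip{b_i}{\dot x_i})$. The map $(\dot X,\dot\xi)\mapsto\zeta$
has operator norm $\prec1$. Differentiating $p\theta=\Phi^\top a$ and
$y_i=f_\theta(x_i)+\lambda a_i$ gives $p\dot\theta=J\dot X+\Phi^\top\dot a$ and
$\zeta=\Phi\dot\theta+\lambda\dot a$. Solving these equations,
\begin{equation}\label{eq:diff}
\dot a=K^{-1}\zeta-H^\top J\dot X,\qquad\dot\theta=H\zeta+\tfrac1pQJ\dot X .
\end{equation}
In particular, $\dot a=0$ when $J\dot X=0$ and $\zeta=0$, as (W3) requires.

By \eqref{eq:energy}, $\|a\|_\infty\prec1$ and Lemma~\ref{lem:neuron}(a), we have
$|J^\top\eta|^2\prec n\|f_\eta\|_{L^2}^2$ for all $\eta$. With \eqref{eq:HQ}, this
gives $\|J^\top H\|\prec1$ and $\|J^\top Q\|^2\prec p$. Now \eqref{eq:diff} yields
$\|Da\|\prec1$, which is (W2), and $\|D\theta\|^2\prec1/p$. Finally,
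$\|D\varphi(x_i)\|_F^2\le Cp$, so by \eqref{eq:ftheta},
\[
\tau\|Db_i\|_F\le\|\nabla^2f_\theta(x_i)-\nabla^2g(x_i)\|_F
+\|D\varphi(x_i)\|_F\,\|D\theta\|\prec1 .
\]
This proves (W3). Since $R/n=1/n+p/(nd)$, the theorem follows. \qed

\section{Conclusion}

Below $nd$ parameters, up to logarithmic factors, neither the exact weights of a
random features model nor the exact gradient of a wide two-layer network reveals
the direction of any training input. The reason is that a motion of one example can
be cancelled by a small, nearly measure-preserving motion of all the others.

Our proofs use Gaussian inputs, a smooth activation, the square loss and Gaussian
label noise. Extensions to ReLU, to discrete labels and to networks whose first
layer is trained on the same data remain open. So does the behavior inside the
logarithmic window around $p=nd$.

\appendix
\section*{Appendix}

\section{Omitted Proof from Section~\ref{sec:warm}}\label{app:div}

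\begin{proof}[Proof of Lemma~\ref{lem:div}]
Let $G$ be an independent copy of $Z$. Put $Z_t=Z\cos t+G\sin t$ and
$G_t=-Z\sin t+G\cos t$. For each $t$ these are independent standard Gaussian
vectors, and $\partial_tZ_t=G_t$, $\partial_tG_t=-Z_t$.

Let $F_t=\Ex_G\,\delta(w)(Z_t)$ for $0<t\le\pi/4$. Integration by parts in $G$ gives
$\Ex_G\,w(Z_t)^\top G=\sin t\;\Ex_G\dv w(Z_t)$. Since $Z_t-G/\sin t=-G_t\cot t$, it
follows that
\begin{equation}\label{eq:rot}
F_t\tan t=-\Ex_G\,w(Z_t)^\top G_t .
\end{equation}
Let $P_t\in\R^d$ have entries $G_t^\top Dw_k(Z_t)G_t-\dv w_k(Z_t)$, where $w_k$ is the
$k$th column of $w$. The derivative of the right side of \eqref{eq:rot} is
$F_t-\Ex_GP_t$. The derivative of the left side is
$F_t\sec^2t+\tan t\,\partial_tF_t$. Rearranging,
\[
\partial_t\big(F_t/\cos t\big)=-\Ex_GP_t/\sin t .
\]
Given $Z_t$, the vector $P_t$ is a centered quadratic polynomial in $G_t$ with second
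moment at most $2\|Dw(Z_t)\|_F^2$. Hypercontractivity gives
$\|P_t\|_{L^q}\le Cq\|Dw\|_{L^q}$. Likewise, \eqref{eq:rot} gives
$\|F_{\pi/4}\|_{L^q}\le\sqrt q\,\|w\|_{L^q}$. Integrating over $[\epsilon,\pi/4]$
bounds $\|F_\epsilon\|_{L^q}$ by the first two terms in the lemma. The third term
comes from
\[
\|F_\epsilon-\delta(w)\|_{L^q}\le\int_0^\epsilon\|D\delta(w)(Z_t)G_t\|_{L^q}\,dt
\le\epsilon\sqrt q\,\|D\delta(w)\|_{L^q}.\qedhere
\]
\end{proof}

\section{Omitted Proof from Section~\ref{sec:main}}\label{app:neuron}

Write $f^{[t]}$ for the degree-$t$ part of the Hermite expansion of $f$. Recall that
\begin{equation}\label{eq:herm}
\|\nabla^kf\|_{L^2}^2=\sum\nolimits_tt(t-1)\cdots(t-k+1)\,\|f^{[t]}\|_{L^2}^2,
\end{equation}
and that $f^{[t]}\mapsto\Ex[\nabla^tf]/\sqrt{t!}$ is an isometry into the symmetric
$t$-tensors.

\begin{proof}[Proof of Lemma~\ref{lem:neuron}]
Let $f_j$ be the $j$th summand of $f$, and let $\eta_j=(\alpha_j,u_j)$.

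\emph{Different neurons.} Split $u_j$ into parts parallel and orthogonal to $v_j$.
This writes $\Ex[\nabla^tf_j]$ as a sum of $t+1$ pairwise orthogonal pure tensors,
each with at least $t-1$ factors parallel to $v_j$. For $j\ne l$ and $t\ge2$,
Cauchy--Schwarz then gives
\[
\big|\Ex f_j^{[t]}f_l^{[t]}\big|
\le(t+1)d^{-(t-2)/3}\,\|f_j^{[t]}\|_{L^2}\|f_l^{[t]}\|_{L^2}.
\]
For all $t\ge k_0$ we have $m(t+1)d^{-(t-2)/3}\le1/2$. Hence, for such $t$,
\begin{equation}\label{eq:orth}
\tfrac12\sum\nolimits_j\|f_j^{[t]}\|_{L^2}^2\le\|f^{[t]}\|_{L^2}^2
\le2\sum\nolimits_j\|f_j^{[t]}\|_{L^2}^2 .
\end{equation}

\emph{One neuron.} After a rotation,
$f_j=\alpha\sigma(sz_1)+\sigma'(sz_1)(\gamma z_1+\gamma'z_2)$, where $s\in[1/2,2]$
and $\alpha^2+\gamma^2+\gamma'^2=|\eta_j|^2$. We claim that this is not a polynomial
unless $\eta_j=0$.

The function $\sigma'$ is bounded and not constant, so neither $\sigma'$ nor $\sigma$
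is a polynomial. If $f_j$ is a polynomial, it follows that $\gamma'=0$, and that
$\alpha\sigma(z)+(\gamma/s)z\sigma'(z)$ is a polynomial. Suppose $\gamma\ne0$.
Differentiating $k$ times, for large $k$, gives
$z\sigma^{(k+1)}(z)=-(k+\alpha s/\gamma)\sigma^{(k)}(z)$. So on each half-line
$\sigma^{(k)}$ is a multiple of $|z|^{-k-\alpha s/\gamma}$. As $\sigma^{(k)}$ is
bounded near $0$, it vanishes identically, which is impossible. Thus $\gamma=0$, and
then $\alpha=0$.

The quantity $\sum_{t\ge k_0}\|f_j^{[t]}\|_{L^2}^2$ is continuous in
$(s,\alpha,\gamma,\gamma')$ and does not depend on $d$. By the claim and compactness,
it is at least $c|\eta_j|^2$.

\emph{Part (a).} Summing \eqref{eq:orth} over $t\ge k_0$ gives
$\|f-\Ex f\|_{L^2}^2\ge c|\eta|^2$. The bound $\|f-\Ex f\|_{L^2}\le\|\nabla f\|_{L^2}$
follows from \eqref{eq:herm}. For $1\le k\le k_0$, the bounded derivatives of
$\sigma$ give $\|\nabla^kf_j\|_{L^2}\le C|\eta_j|$. Splitting \eqref{eq:herm} at
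$t=k_0$ and using \eqref{eq:orth},
\[
\|\nabla^kf\|_{L^2}^2\le k_0^k\|f-\Ex f\|_{L^2}^2
+2\sum\nolimits_j\|\nabla^kf_j\|_{L^2}^2\le C\|f-\Ex f\|_{L^2}^2 .
\]

\emph{Part (b).} Now
$\nabla^{k_0}f(x)=\sum_j\alpha_j\sigma^{(k_0)}(\ip{v_j}x)v_j^{\otimes k_0}$. By
incoherence, the Gram matrix of the tensors $v_j^{\otimes k_0}$ has norm at most
$2\cdot4^{k_0}$. So $\|\nabla^{k_0}f(x)\|_F\le C|\eta|\le C\|f\|_{L^2}$ for every $x$.
Apply Fact~\ref{fact:MP} and part (a) for $k=k_0-1,\dots,0$ in turn. This gives
$\|\nabla^kf\|_{L^q}\le Cq^{k_0/2}\|f\|_{L^2}$. Markov's inequality with $q=L^3$
finishes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:tight}}

\paragraph{Part (a).}
We use the following theorem of Sontag~\cite{Son02}; see also~\cite{AGA23}. Let
$F:\R^r\times\R^d\to\R$ be real analytic. Then for Lebesgue-almost every
$(v_1,\dots,v_{2r+1})$, any $z,z'\in\R^r$ with $F(z,v_j)=F(z',v_j)$ for all $j$
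satisfy $F(z,\cdot)=F(z',\cdot)$.

Apply it to $F((a,X),v)=\sum_ia_i\sigma(\ip v{x_i})$, with $r=n(d+1)$. Almost surely
the $x_i$ are nonzero and pairwise non-parallel. Suppose that
$\sum_ia_i\sigma(Vx_i)=\sum_la_l'\sigma(Vx_l')$, with $n$ terms on each side. Then
$F((a,X),\cdot)=F((a',X'),\cdot)$.

We claim that if $a_i\ne0$, then the line $\R x_i$ contains a nonzero $x_l'$.
Otherwise, for each of the other $2n-1$ vectors, differentiate this identity once in
a direction orthogonal to that vector but not to $x_i$. Only the term of $x_i$
survives, and we get $\sigma^{(2n-1)}\equiv0$, a contradiction.

Taking $(a',X')=0$ shows that the vectors $\sigma(Vx_i)$ are linearly independent.
So $K$ is invertible, and $a=K^{-1}y$ almost surely has no zero entry. By the claim,
every $n$-term representation of $p\theta$ has exactly one point on each line
$\R x_i$, and this point is nonzero. \qed

\paragraph{Part (b).}
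Here $a=\tau\xi$ is independent of $(V,X)$. The gradient reveals the vectors
$s_j=d^{-1/2}\sum_ia_i\sigma'(\ip{v_j}{x_i})x_i$. Since $\sigma'$ is not a polynomial,
there is a smooth compactly supported $\psi:\R\to\R$ that is orthogonal under
$\cN(0,1)$ to all polynomials of degree less than $2k_0$ and has
$\Ex[\psi\sigma']=1$. The attack outputs a unit vector $u$ maximizing $|\Psi(u)|$,
where
\[
\Psi(u)=\frac1m\sum\nolimits_j\psi\big(\sqrt d\,\ip{v_j}u\big)\ip{s_j}u .
\]

Let $\rho_i=\ip u{x_i}/|x_i|$. With probability $1-o(1)$, the $x_i/\sqrt d$ are
incoherent and all have norm $1+o(1)$. On this event, Hermite expansion gives
\[
\Ex_V\Psi(u)=\sum\nolimits_ia_i\rho_i\kappa_i(\rho_i),\qquad\text{where}\quad
|\kappa_i(\rho)|\le C\rho^{2k_0}\quad\text{and}\quad\kappa_i(1)=1+o(1).
\]
The Gram matrix of the tensors $(x_i/|x_i|)^{\otimes k_0}$ has norm at most $2$, so
$\sum_i\rho_i^{2k_0}\le2$. Thus $|\Ex_V\Psi(u)|\le C\|a\|_\infty\max_i|\rho_i|$ for
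every $u$. On the other hand, $|\Ex_V\Psi(u)|\ge\|a\|_\infty/2$ when $u$ is the
direction of the $x_i$ with largest $|a_i|$. Since $\|a\|_\infty\ge\tau|\xi_1|$, it
suffices to prove that $\Ex\sup_u|\Psi-\Ex_V\Psi|=o(1)$.

Let $A=d^{-1/2}\sum_ia_i\sigma'(Vx_i)x_i^\top$, the matrix with rows $s_j$. Given
$(a,X)$, the summands of $\Psi$ are i.i.d., so we may symmetrize with random signs
$\varepsilon_j$. For fixed $u$, the sum
$\sum_j\varepsilon_j\psi(\sqrt d\,\ip{v_j}u)\ip{s_j}u$ is subgaussian in
$\varepsilon$, with variance proxy $C\|A\|^2$. Its Lipschitz constant in $u$ is at
most $C\sqrt m\,(1+\sqrt d\max_j|v_j|)\|A\|$. A net of the sphere of size $e^{CdL}$
therefore gives
\[
\Ex\sup_u|\Psi-\Ex_V\Psi|\le C\sqrt{dL}\,(\Ex\|A\|^2)^{1/2}/m .
\]

As $\sigma'$ is odd, $\sigma'(Vx)$ is centered given $V$. By the Gaussian Poincar\'e
inequality, its covariance is at most $C\|V\|^2I$. Fact~\ref{fact:mat}(a) and
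$m\ge d$ give
\[
\Big\|\sum\nolimits_i\sigma'(Vx_i)\sigma'(Vx_i)^\top\Big\|\prec\frac{m(n+d)}d,\qquad
\Big\|\sum\nolimits_ix_ix_i^\top\Big\|\prec n+d .
\]
Also $|x_i|^2\prec d$ and $|\sigma'(Vx_i)|^2\le Cm$. Apply Fact~\ref{fact:mat}(b), in
the variables $a_i$, to the symmetric dilation of $A$. The exceptional events
contribute $o(1)$ by Cauchy--Schwarz, and we obtain $\Ex\|A\|^2\le L^Cm(n+d)/d$.
Hence the expected supremum is at most $L^C\sqrt{(n+d)/m}$. This is $o(1)$ once
$m/(n+d)$ exceeds a large enough power of $L$. \qed

\end{document}
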